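# A SHORT CONVERGENCE PROOF FOR POLAK'S SECANT METHOD

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

This paper gives a short, self-contained convergence proof for the secant method which Polak [8] devised for the equation $g(z)=0$, where $g:\mathbb R^n\to\mathbb R^n$ has Jacobian $G$. Suppose that $g$ is continuously differentiable, that the set $\{z \mid \|g(z)\|\le\|g(z_0)\|\}$ is compact, and that $G$ is nonsingular on it. We show that the method either reaches a zero exactly or produces iterates $z_i$ converging to a zero $\hat z$. Suppose, further, that the bound $b$ which the method imposes on its inverse matrices exceeds $\|G(\hat z)^{-1}\|$, and that $G$ is Lipschitz at $\hat z$. Then all late steps are full secant steps, and $\|z_i-\hat z\|\le K\theta^{\tau_n^i}$ for some $K>0$ and $\theta\in(0,1)$, where $\tau_n>1$ solves $\tau^{n+1}=\tau^n+1$.

These are the conclusions of Theorem (12), Lemma (17) and the upper bound of Theorem (22) in [8], under weaker hypotheses. Theorem (22), as printed, needs two corrections. Its statement omits the condition on $b$ which its proof takes from Lemma (17). It also asserts a lower bound on the error, which is not proved there and is false in general. Section 3 justifies both corrections and shows, for every $n$, that $\tau_n$ cannot be increased.

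The proof in [8] imports three results: the convergence theory of the method of local variations, Theorem (1.3.66) of [7] on accumulation points, and Theorem (9.2.9) of Ortega and Rheinboldt [6] on recursions with $n+1$ terms. After estimating the error in the Jacobian, it expands $\|g\|^2$ to second order to show that full steps are accepted, and then makes a separate calculation for the rate. We measure everything by the residual $r_t$ at pass $t$, which the algorithm forces to be monotone. A single first order estimate then gives both the acceptance of full steps and the rate. Monotonicity reduces the recursion to $r_{t+1}\le Mr_tr_{t-n}$, which a one-line induction solves. We use no second derivatives and cite none of the three results.

The individual devices are known. The lattice argument in Proposition (5) is standard for direct search; see Kolda, Lewis and Torczon [4]. Working with residuals is familiar from Dembo, Eisenstat and Steihaug [1], and trapping the iterates near a nonsingular accumulation point from Eisenstat and Walker [3]. The splitting in (11) is that of Dennis and Moré [2], and the final induction is the classical one for secant methods (cf. Section 9.2 of [6]). Our contribution is the shorter route through them, together with the examples. Li [5] studies related column updates for sparse systems. Neither [5] nor the journal version of [8] was available to us, so our comparisons and corrections refer to the 1972 memorandum.

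## 2. The Secant Method.

We use the Euclidean norm and the matrix norm it induces. The closed ball with center $z$ and radius $\rho$ is $B(z,\rho)$, and $e_1,\dots,e_n$ are the coordinate vectors. Throughout this section $g$ is continuously differentiable and the following hold.

**1. Assumptions:**

(i) The set $C=\{z \mid \|g(z)\|\le\|g(z_0)\|\}$ is compact.

(ii) $G(z)$ is nonsingular for every $z\in C$.

We restate the method of [8] with an index $t$ which counts all passes through the loop, including those that do not move the point.

**2. Algorithm (Polak).**

*Data:* $\delta>0$, $\alpha\in(0,\frac16)$, $\beta\in(0,1)$, $b>0$, an integer $\ell\ge1$, $z_0\in\mathbb R^n$, and an $n\times n$ matrix $H$. Write $q=(1-2\alpha\beta^\ell)^{1/2}\in(0,1)$.

*Step 0:* Put $x_0=z_0$, $t=0$, $s=0$, $\nu=\infty$.

*Step 1:* Put $r_t=\|g(x_t)\|$, and stop if $r_t=0$. Put $\varepsilon_t=\min\{\delta,\nu\}$. Take the next vector $\pm e_j$ in the cyclic list $e_1,\dots,e_n,-e_1,\dots,-e_n$, and let $h_t=\pm\varepsilon_t$, with the same sign. Overwrite column $j$ of $H$ with $[g(x_t+h_te_j)-g(x_t)]/h_t$, and call the resulting matrix $H_t$.

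*Step 2 (secant move):* If $H_t$ is invertible and $\|H_t^{-1}\|\le b$, put $v_t=H_t^{-1}g(x_t)$ and look for the least $k\in\{0,\dots,\ell\}$ such that

$$\|g(x_t-\beta^kv_t)\|\le q\,r_t. \tag{3}$$

If one is found, put $x_{t+1}=x_t-\beta^kv_t$, $\nu=\beta^k\|v_t\|$, $s=0$, and go to Step 5.

*Step 3 (local variation):* If $\|g(x_t+h_te_j)\|<r_t$, put $x_{t+1}=x_t+h_te_j$, $s=0$, and go to Step 5.

*Step 4 (idle pass):* Put $x_{t+1}=x_t$ and increase $s$ by one. If now $s=2n$, halve $\delta$ and put $s=0$.

*Step 5:* Increase $t$ by one and return to Step 1.

The sequence $\{z_i\}$ of [8] is $\{x_t\}$ with the repetitions deleted. Our only addition is the stopping rule. It excludes no infinite sequence of [8]: at an exact zero the original method either idles forever or sets $\nu=0$, after which its difference quotient is undefined.

For the rest of this section we consider a run that does not stop. By construction,

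$$r_{t+1}\le r_t,\qquad \|v_t\|\le br_t,\qquad \|x_{t+1}-x_t\|\le\max\{\varepsilon_t,br_t\}. \tag{4}$$

The first inequality is strict unless the pass is idle, and the second holds whenever $v_t$ is defined. In particular, every $x_t$ lies in $C$.

**5. Proposition:** Under Assumptions (1), $r_t\to0$ and $\varepsilon_t\to0$.

*Proof:* A secant move gives $r_{t+1}\le qr_t$ and resets $\nu$ to at most $br_t$. Both claims follow if there are infinitely many such moves.

Otherwise, discard the passes up to the last secant move, so that $\nu$ is fixed. If $\delta$ were never halved after some pass, $\varepsilon_t$ would be a constant $\varepsilon$ from then on. The points $x_t$ would stay in a translate of $\varepsilon\mathbb Z^n$, which meets $C$ in a finite set. Since each move lowers $r_t$, the moves would cease, and $\delta$ would be halved after all. Thus $\delta$ is halved infinitely often, and $\varepsilon_t\to0$.

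When pass $t$ halves $\delta$, all $2n$ points $x_t\pm\varepsilon_te_j$ have just been tried without success. For each $j$, therefore, $f=\|g\|^2$ attains its minimum over the segment $[x_t-\varepsilon_te_j,\,x_t+\varepsilon_te_j]$ at an interior point, where its $j$th partial derivative vanishes. Along a subsequence of these passes, the $n$ segments shrink to a point $z^*\in C$. By continuity, $0=\nabla f(z^*)=2G(z^*)^Tg(z^*)$, so $g(z^*)=0$. As $r_t$ is monotone, $r_t\to0$. ∎

**6. Theorem:** Under Assumptions (1), for any $b>0$, a run that does not stop yields an infinite sequence $\{z_i\}$ converging to a zero $\hat z$ of $g$. Moreover, if $c>\|G(\hat z)^{-1}\|$, then

$$\|x_t-\hat z\|\le c\,r_t\quad\text{for all large } t. \tag{7}$$

*Proof:* Since $0<r_t\to0$, there are infinitely many moves. Let $\hat z\in C$ be an accumulation point of $\{x_t\}$, and let $c>\|G(\hat z)^{-1}\|$. Then $g(\hat z)=0$, so $G(\hat z)^{-1}g(x)=x-\hat z+o(\|x-\hat z\|)$. Hence there is a $\rho>0$ such that $\|x-\hat z\|\le c\|g(x)\|$ on $B(\hat z,2\rho)$.

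By (4) and (5), we can choose $T$ with $x_T\in B(\hat z,\rho)$ such that $\|x_{t+1}-x_t\|\le\rho$ and $cr_t\le\rho$ for all $t\ge T$. If $t\ge T$ and $x_t\in B(\hat z,\rho)$, then $x_{t+1}\in B(\hat z,2\rho)$, and so

$$\|x_{t+1}-\hat z\|\le cr_{t+1}\le\rho.$$

By induction, (7) holds for all $t>T$, and therefore $x_t\to\hat z$. ∎

For the limit $\hat z$, put $A=G(\hat z)$ and $\omega(\rho)=\max\{\|G(z)-A\| \mid z\in B(\hat z,\rho)\}$. The function $\omega$ is nondecreasing and tends to zero with $\rho$.

**8. Lemma:** Suppose that Assumptions (1) hold and that $b>\|A^{-1}\|$. Then, for all large $t$, pass $t$ makes the full secant step $x_{t+1}=x_t-H_t^{-1}g(x_t)$, and

$$r_{t+1}\le(1+\sqrt n)\,b\,\omega(3br_{t-n})\,r_t. \tag{9}$$

*Proof:* Integrating $G-A$ along a segment gives

$$\|g(y)-g(x)-A(y-x)\|\le\omega(\rho)\|y-x\|\quad\text{for } x,y\in B(\hat z,\rho). \tag{10}$$

Let $\rho_t=\max\{2br_m+\varepsilon_m \mid t-n<m\le t\}$, which tends to zero by (5), and let $t$ be large. Each column of $H_t$ is a difference quotient formed in one of the passes $t-n<m\le t$. By (7) with $c=b$, both of its points lie in $B(\hat z,\rho_t)$. By (10), each column of $H_t-A$ then has norm at most $\omega(\rho_t)$, so $\|H_t-A\|\le\sqrt n\,\omega(\rho_t)$. Thus $H_t\to A$, and for large $t$ the matrix $H_t$ is invertible with $\|H_t^{-1}\|<b$.

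The points $x_t$ and $x_t-v_t$ also lie in $B(\hat z,\rho_t)$, by (4) and (7). Since $g(x_t)=H_tv_t$, a second use of (10) gives

$$\begin{aligned}\|g(x_t-v_t)\|&\le\|g(x_t-v_t)-g(x_t)+Av_t\|+\|(H_t-A)v_t\|\\&\le(1+\sqrt n)\,b\,\omega(\rho_t)\,r_t.\end{aligned} \tag{11}$$

The coefficient of $r_t$ tends to zero, so (3) holds with $k=0$ for all large $t$.

It follows that $\varepsilon_m\le\|v_{m-1}\|\le br_{m-1}$ for all large $m$. Monotonicity of the residuals now gives $\rho_t\le3br_{t-n}$ for large $t$, and (11) yields (9). ∎

**12. Theorem:** Suppose that Assumptions (1) hold, that the run does not stop, and that its limit $\hat z$ satisfies $b>\|G(\hat z)^{-1}\|$. Suppose also that, for some $L>0$, $\|G(z)-G(\hat z)\|\le L\|z-\hat z\|$ for all $z$ near $\hat z$. Then there are $K>0$ and $\theta\in(0,1)$ such that $\|z_i-\hat z\|\le K\theta^{\tau_n^i}$ for all $i$. In particular,

$$R:=\limsup_{i\to\infty}\|z_i-\hat z\|^{1/\tau_n^i}<1. \tag{13}$$

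*Proof:* Write $\tau=\tau_n$ and $M=3(1+\sqrt n)b^2L$. By (5) and (9), there is an $N\ge n$ such that $Mr_{N-n}<1$ and $r_{t+1}\le Mr_tr_{t-n}$ for all $t\ge N$. Choose $\theta\in(0,1)$ so close to $1$ that $Mr_t\le\theta^{\tau^t}$ for $N-n\le t\le N$. The same bound follows for all later $t$ by induction, because

$$Mr_{t+1}\le(Mr_t)(Mr_{t-n})\le\theta^{\tau^t+\tau^{t-n}}=\theta^{\tau^{t+1}}. \tag{14}$$

Each $z_i$ equals $x_t$ for some $t\ge i$. Hence (7) gives $\|z_i-\hat z\|\le(b/M)\theta^{\tau^i}$ for large $i$, and a larger constant covers the remaining $i$. ∎

The hypotheses used in [8] imply ours. There $g$ is twice continuously differentiable, and $b\ge2\|G(\hat z)^{-1}\|$ is required at every zero in $C$.

## 3. Examples.

The proof is complete, and it does not depend on this section. We now explain the two differences between our Theorem (12) and Theorem (22) of [8], which asserts $0<R<1$ and states no condition on $b$.

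Some condition on $b$ is necessary. Given $b>0$, take $n=1$, $g(z)=z/(2b)$, $z_0=\frac13$ and $\delta=1$. Then $\|H_t^{-1}\|=2b$ for every $t$, so no secant move occurs. At a point $x$ with $\delta=3|x|$, both trials fail and $\delta$ is halved. One of the next two passes moves to $-x/2$, which restores the relation $\delta=3|x|$. Thus $z_i=\frac13(-\frac12)^i$ and $R=1$.

The inequality $R>0$ holds for some problems and fails for others, in every dimension.

**15. Proposition:** Let $n\ge1$, $p\in\{2,3\}$, $u=(1,\dots,1)^T$, and

$$g(z)=z+\Big(\sum_{j=1}^n\langle z,e_j\rangle^p\Big)u.$$

Start Algorithm (2) with $H=I$, $b=2$ and $z_0=\delta^2u$. If $\delta$ is small enough, then all the hypotheses of [8] hold, including the condition on $b$, the run does not stop, and $z_i\to0$. For $p=2$ we have $R>0$, while for $p=3$ we have $R=0$.

*Proof:* For $w\perp u$ we have $g(yu+w)=w+\big(y+\sum_j(y+w_j)^p\big)u$. A bound on $\|g\|$ therefore bounds first $w$ and then $y$, so $C$ is compact. The zeros of $g$ are $0$ and, when $p=2$, also $-u/n$. The Jacobians there are $I$ and the reflection $I-2uu^T/n$, whose inverses have norm one. For small $\delta$, the set $C$ lies in an open neighborhood of these zeros on which $G$ is nonsingular. Since $g$ is a polynomial map, the hypotheses of [8] hold.

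We claim that every pass makes a full secant step, that $x_t=y_tu$ with $y_t\ne0$, and that

$$\tfrac12\varepsilon_a^{p-1}\le|y_{t+1}/y_t|\le2\varepsilon_a^{p-1},\qquad a=\max\{0,t-n+1\}. \tag{16}$$

Assume the claim for the passes before $t$, so that $\delta$ still has its initial value. The constants in the $O$-terms below depend only on $n$. For $1\le m\le t$ we have $|y_m|\le2\delta|y_{m-1}|\le\delta^2$, and hence

$$\varepsilon_m=\sqrt n\,|y_m-y_{m-1}|=\sqrt n\,|y_{m-1}|\,(1+O(\delta)). \tag{17}$$

Together with $y_0=\delta\varepsilon_0$, this gives $y_m=O(\delta\varepsilon_m)$ for $0\le m\le t$, and $\varepsilon_m=O(\delta\varepsilon_{m-1})$ for $1\le m\le t$.

Pass $m$ replaces a column $j$ by $e_j+D_mu$, where

$$D_m=\frac{(y_m+h_m)^p-y_m^p}{h_m}=h_m^{p-1}(1+O(\delta)).$$

Thus $H_t=I+O(\delta)$, and $H_tu=(1+\sigma)u$ with $\sigma=D_a+\dots+D_t=h_a^{p-1}(1+O(\delta))$. For small $\delta$ we get $\|H_t^{-1}\|\le2$ and $x_t-v_t=y'u$, where

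$$\frac{y'}{y_t}=\frac{\sigma-ny_t^{p-1}}{1+\sigma}=h_a^{p-1}(1+O(\delta)).$$

Since $g(yu)=(y+ny^p)u$, the full step multiplies the residual by $O(\delta)$. For $\delta$ small enough, independently of $t$, this step is accepted and (16) holds. The claim follows.

Consequently $z_t=y_tu\to0$. By (16) and (17), there are constants $\kappa,\mu>0$ such that, for $t\ge n$,

$$\kappa\,|y_t|\,|y_{t-n}|^{p-1}\le|y_{t+1}|\le\mu^2\,|y_t|\,|y_{t-n}|^{p-1}.$$

For $p=2$, choose $\theta>0$ so small that $\kappa|y_t|\ge\theta^{\tau_n^t}$ for $0\le t\le n$. The induction (14), with its inequalities reversed, extends this bound to all $t$. Hence $R\ge\theta>0$.

For $p=3$, we have $\mu|y_{t+1}|\le(\mu|y_t|)(\mu|y_{t-n}|)^2$. Let $\lambda>1$ solve $\lambda^{n+1}=\lambda^n+2$. The induction (14) now gives $\mu|y_t|\le\theta^{\lambda^t}$ for some $\theta\in(0,1)$ and all large $t$. Since $x^n(x-1)$ increases for $x>1$, we have $\lambda>\tau_n$, and so $R=0$. ∎

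## Conclusion

The analysis of Polak's method reduces to the monotonicity of its residuals and the mean value inequality (10). Under Assumptions (1), continuous differentiability suffices for global convergence. When $b>\|G(\hat z)^{-1}\|$, it also suffices for full steps and, by (9), for superlinear decrease of the residuals. The Lipschitz condition at $\hat z$ is needed only to obtain the order $\tau_n$. By Proposition (15), no higher order can be guaranteed under these hypotheses, although particular problems converge faster.
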